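# Sharp criteria for identifying a smooth right analytic function by the ratio of Laplace transforms of its powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n>m$ be co-prime positive integers. We study when the ratio of the Laplace transforms of $p^n$ and $p^m$ identifies $p$ among all measurable functions of exponential order, up to translation. Suppose that $p$ is right analytic and smooth, with derivatives of exponential order, and that it vanishes to order $k$ at zero. If $n$ and $m$ are odd, then $p$ is identified up to sign if and only if $0<(n-m)k\le4$ and every shift of $p$ initially exceeds $p$ in modulus by more than an explicit factor. If $n$ is odd and $m$ is even, then a non-negative $p$ is identified if and only if every shift of $p$ is initially larger than $p$. For such exponents and sign-changing $p$, one explicit configuration of zeros is left partly undecided. If $n$ is even and the derivatives of $p$ obey a growth condition satisfied by all exponential polynomials, then $p$ is never identified, and we find the weak closure of the set of functions sharing its ratio.

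*Key words:* Identification problem, Laplace transform, Volterra equation, Empirical auction

## 1 Introduction

A measurable function $p:[0,\infty)\to\mathbb R$ of exponential order is determined almost everywhere by its Laplace transform $\widehat p(\lambda)=\int_0^\infty e^{-\lambda t}p(t)\,dt$. Much less is known about the ratio
$$H_{n,m}(p,\lambda)=\widehat{p^n}(\lambda)\big/\widehat{p^m}(\lambda),$$
where $n,m$ are distinct positive integers and $\lambda$ is large. Two functions $p,q$ have the same ratio precisely when
$$p^n*q^m=p^m*q^n.\tag{1.1}$$

The problem comes from auctions in which each bid is the sum of a common term and an independent private term. Dividing the Laplace transforms of the two highest bids removes the common term. What remains is equivalent to a ratio $H_{n,n-1}$ of the private distribution function; see [9, Section 3] and [11]. Later work in that field [4, 10] uses the joint law of two bids, which carries more information than the ratio.

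Konstantopoulos and Yuan [9] proved that (1.1) forces $p=q$ when both functions are positive, non-decreasing and right analytic. They conjectured that the ratio identifies all càdlàg functions. Hu, Yuan and Zhao [6] refuted this by explicit examples. By examining the first point at which two right analytic solutions of (1.1) separate, they also obtained sufficient conditions for $p=q$ that do not involve monotonicity.

These results leave open which functions are actually identified. The known conditions are only sufficient, and they require the unknown function $q$ to be right analytic. Here we allow $q$ to be merely measurable, and we give conditions on a smooth $p$ that are both necessary and sufficient, apart from the restrictions stated in Section 2. Three phenomena appear.

- For $n$ odd and $m$ even, monotonicity is replaced by a comparison of $p$ with its own shifts.
- For $n,m$ odd, there is a threshold in the order of vanishing at zero, which cannot be seen with right analytic $q$. For instance, $H_{3,1}$ identifies $t$ and $t^2$ up to sign, but not $t^3$.
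- For $n$ even, failure is the rule. In particular, no polynomial is identified.

The use of concatenated functions and of the polynomial $x^n-x^m$ is taken from [6]. We turn (1.1) into a Volterra equation $q^n=K*q^m$. Uniqueness of its non-negative solutions for non-negative kernels is classical, see [1], and part of Proposition 3.1 follows that theory. For $p=t^k$ and $n$ odd, the equation is of Emden–Fowler type. Oscillating solutions with zero Cauchy data are a known feature of such differential equations [8], and we claim no novelty for that case in itself. Proposition 3.3 adapts the weighted energy method of Bernis [3] to the Laplace transform. For even $n$ we use chattering, as in the Filippov–Ważewski relaxation theorem [2] and its infinite-time version [7], with a correction that controls the memory of the equation.

The following assumptions are in force throughout.

**Assumption 1.** *The functions $p,q$ being compared are real, measurable and of exponential order, and neither vanishes almost everywhere on an interval $[0,\varepsilon]$.*

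This excludes translations, which preserve the ratio.

**Assumption 2.** *$n>m\ge1$ are co-prime.*

As explained in [6], other pairs reduce to this case.

**Assumption 3.** *The function $p$ is right analytic: for each $T\ge0$, the shift $p_T(t):=p(T+t)$ is a convergent power series on some interval $[0,\varepsilon)$. Moreover, $p(t)=t^k(1+O(t))$ as $t\downarrow0$, for an integer $k\ge0$.*

The second part is a normalisation, since (1.1) is preserved when $p$ and $q$ are multiplied by the same nonzero constant. Assumption 3 is not imposed on $q$. Equalities involving $q$ hold almost everywhere, and "near zero" means on some interval $(0,\varepsilon]$.

## 2 Main results

A solution $q$ of (1.1) satisfying Assumption 1 is called a *companion* of $p$. We say that $p$ is *identified* if its only companion is $p$, or, when $n,m$ are both odd, if its only companions are $\pm p$. We call $p$ *smooth* if it is $C^\infty$ on $[0,\infty)$ and each derivative is of exponential order.

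Put
$$\beta(T)=\lim_{t\downarrow0}\frac{p(T+t)}{p(t)}\in[-\infty,\infty].$$
If $k=0$, then $\beta(T)=p(T)$. If $k\ge1$, then $\beta(T)$ is finite only at zeros of $p$ of order at least $k$. We write $p_T\succ p$ if $p_T>p$ near zero. Otherwise $p_T\le p$ near zero, and we write $p_T\preceq p$.

Let $f(x)=x^n-x^m$, and let $x_0=(m/n)^{1/(n-m)}$ be its minimum point on $[0,\infty)$. For odd $n$, define $x_1>0$ by
$$f(-x_1)=f(x_0).$$
Then $x_1<x_0<1$ if $m$ is even, and $x_1>1$ if $m$ is odd.

**Theorem 2.1.** *Let $n$ be odd and $m$ even.*

1. *If every $T>0$ satisfies $p_T\succ p$ or $\beta(T)\le-1$, then $p$ is identified.*
2. *If $p$ is smooth and some $T>0$ satisfies $p_T\preceq p$ and $\beta(T)\ge-x_1$, then $p$ is not identified.*
3. *If $p$ is smooth, and $p\ge0$ or $k=0$, then $p$ is identified if and only if $p_T\succ p$ for every $T>0$.*

The condition in (3) is a continuous analogue of the definition of a Lyndon word, which is lexicographically smaller than each of its proper suffixes.

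**Theorem 2.2.** *Let $n$ and $m$ be odd. If*
$$0<(n-m)k\le4\qquad\text{and}\qquad|\beta(T)|>x_1\ \text{ for every }T>0,\tag{2.1}$$
*then $p$ is identified. If $p$ is smooth, then (2.1) is also necessary.*

Whenever these two theorems assert non-identification, the additional companion can be chosen càdlàg, and continuous if $k\ge1$.

For even $n$, let $\omega(t)=(1+t)^{-2}$ and $\rho=\omega*|p|$. A smooth $p$ is called *tame* if for each $j\ge0$ there is $C_j$ such that
$$|p^{(j)}(t)|\le C_j\,\rho(t),\qquad t\ge1.$$
Exponential polynomials are tame, because by equivalence of norms they satisfy $|p^{(j)}(t)|\le C_j\int_{t-1}^t|p|$. So are smooth periodic functions, distribution functions with bounded derivatives of all orders, and smooth functions with $p^{(j)}=O(t^{-2})$ for all $j$.

**Theorem 2.3.** *Let $n$ be even and $p$ tame. Then $p$ has infinitely many càdlàg companions. More precisely, for locally bounded measurable $X,Y$, the following are equivalent.*

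1. *There are companions $q_i$ with $\int_0^tq_i^m\to\int_0^tX$ and $\int_0^tq_i^n\to\int_0^tY$, locally uniformly in $t$.*
2. *$p^m*Y=p^n*X$ and $Y\ge|X|^{n/m}$ almost everywhere.*

*The $q_i$ can be chosen càdlàg, with finitely many jumps on each bounded interval.*

Here are some consequences.

(a) For $k\ge1$, the function $t^k$ is identified exactly when $n$ is odd and either $m$ is even or $(n-m)k\le4$.

(b) Let $p(t)=e^{at}\sin t$, so that $\beta(j\pi)=(-1)^je^{aj\pi}$. This function is identified by $H_{3,2}$ exactly when $a>0$, and by $H_{3,1}$ exactly when $a>\pi^{-1}\ln(2/\sqrt3)$. It is never identified by $H_{2,1}$ or $H_{7,1}$.

(c) If $p$ is tame and $p(0)\ne0$, then $p$ can be identified only when $n$ is odd and $m$ is even.

**Remark 2.1.** Theorem 2.1(1) contains [6, Theorems 2.1(3) and 2.2(1)], with no regularity required of $q$. Theorem 2.2 shows that, for smooth $p$, the right analyticity of $q$ in [6, Theorem 2.2(2)] can be dropped exactly when $(n-m)k\le4$.

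**Remark 2.2.** For smooth $p$ and odd $n$, the theorems decide every case but one. In that case $m$ is even, $k\ge1$, and $p$ has a zero $T$ of order exactly $k$ with $-1<\beta(T)<-x_1$. We do not have a full criterion there. Example 4.2 shows that the roots of $f(x)=f(\beta(T))$ do not settle the matter. For even $n$, we do not know whether "tame" can be weakened to "smooth". Example 4.1 shows that it cannot simply be omitted.

The theorems are proved in Section 3, and the two examples are in the appendix.

## 3 Proofs of Theorems 2.1, 2.2 and 2.3

### 3.1 Technical preparations

Set
$$\theta=m/n,\qquad d=(n-m)k,\qquad c_0=(nk)!/(mk)!.$$
Let $\delta$ be the unit mass at zero, and let $Ig(t)=\int_0^tg$. The letter $C$ denotes constants that may change from line to line.

If $g$ is $C^\infty$, the Neumann series gives a $C^\infty$ function $r$ with $(\delta+g)*(\delta+r)=\delta$. Differentiating $r=-g-g*r$ shows that all derivatives of $r$ are of exponential order if those of $g$ are.

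By Taylor's formula,
$$p^j=(jk)!\,I^{jk+1}(\delta+g_j),\qquad g_j=(p^j)^{(jk+1)}/(jk)!.\tag{3.1}$$
In particular, convolution with $p^m$ is injective. Define $\kappa$, $\ell$ and $K$ by
$$\delta+\kappa=(\delta+g_n)*(\delta+g_m)^{-1},\qquad\delta+\ell=(\delta+\kappa)^{-1},\qquad K=c_0I^d(\delta+\kappa).$$
Then $p^n=K*p^m$. These objects are always defined near zero, and they are defined on $[0,\infty)$ when $p$ is smooth. Write $K=\iota\delta+K_1$, where $K_1$ is a $C^\infty$ function, $\iota=1$ if $k=0$, and $\iota=0$ otherwise. Thus $K_1=\kappa$ when $k=0$.

If $k\ge1$, then $K\sim c_0t^{d-1}/(d-1)!$ is positive near zero. For continuous $h$, the relation $u=K*h$ then means that $u\in C^d$, $u(0)=\dots=u^{(d-1)}(0)=0$ and
$$Lu:=c_0^{-1}\big(u^{(d)}+\ell*u^{(d)}\big)=h.\tag{3.2}$$

For odd $n$, put $\phi(x)=(x^{1/n})^m$, using the real root. Then $q^m=\phi(q^n)$ and $|\phi(x)-\phi(y)|\le2|x-y|^\theta$.

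**Lemma 3.1.** *Let $p$ be smooth.*

1. *For locally bounded $q$, equation (1.1) is equivalent to*
$$q^n=K*q^m.\tag{3.3}$$
*A locally bounded solution on any interval $[0,S)$ satisfies $|q(t)|\le Ce^{ct}$, with constants independent of $q$ and $S$.*
2. *If $n$ is odd, every càdlàg solution on $[0,S]$ can be continued from $[0,S)$ to a càdlàg solution on $[0,\infty)$. The continuation is continuous if $k\ge1$.*

*Proof.* (1) The equivalence follows by cancelling $p^m$. Since $2|q|^m\le|q|^n+C$, a solution satisfies $|q|^m\le C+|K_1|*|q|^m$. Gronwall's inequality gives the bound.

(2) If $k\ge1$, the equation reads $u=K*\phi(u)$ for $u=q^n$. A Volterra equation with continuous data has local continuous solutions, and they can be continued as long as they stay bounded [5, Chapter 12]. So (1) gives the claim.

If $k=0$, the equation reads $f(q)=z$, where $z=\kappa*q^m$. Let $\psi_+(z)$ and $\psi_-(z)$ be the largest and smallest real roots of $f(x)=z$. They are smooth for $z>f(x_0)$ and for $z<0$, respectively. Solve $q=\psi_+(z)$ until $z$ falls to $\frac23f(x_0)$, then solve $q=\psi_-(z)$ until $z$ rises to $\frac13f(x_0)$, and so on. At time $S$, begin with $\psi_+$ if $z(S)>\frac23f(x_0)$, and with $\psi_-$ otherwise. By (1), $z$ is Lipschitz on bounded intervals, so the switching times do not accumulate. ∎

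The next lemma is a form of the Lyapunov–Perron method. Write $D=d/ds$, and let $C_b^d$ denote the functions with bounded continuous derivatives up to order $d$.

**Lemma 3.2.** *Let $Q$ be a real polynomial of degree $d\ge1$ with no root on the imaginary axis. There is $\gamma>0$, depending only on $Q$, with the following property. Let $B_R$ be the closed ball of radius $R$ in $C_b^d[s_0,\infty)$, and let $N:B_R\to C_b[s_0,\infty)$ be $\gamma$-Lipschitz with $\|N(0)\|\le\gamma R$. Then $Q(D)y=N(y)$ has a solution in $B_R$. It has infinitely many if $Q$ has a root with negative real part.*

*Proof.* The operator $Q(D)$ has a Green function on $\mathbb R$ that decays exponentially at both ends. Extend a function by a constant to the left of $s_0$ and convolve it with this Green function. This gives a right inverse $G:C_b\to C_b^d$ whose norm is at most a constant $C_Q$. Take $\gamma=1/(4C_Q)$. For each $y_0\in B_{R/2}$ with $Q(D)y_0=0$, the map $y\mapsto y_0+GN(y)$ is a contraction of $B_R$. Different $y_0$ give different fixed points. ∎

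### 3.2 Concatenated functions

Let $n$ be odd, and suppose that $q=p$ on $[0,T)$. Subtract $p^n*p^m$ from both sides of (1.1) and cancel $p^m$. For small $\varepsilon$, it follows that (1.1) holds on $[0,T+\varepsilon]$ if and only if
$$q_T^n=E+K*q_T^m\ \text{ on }[0,\varepsilon],\qquad\text{where }E:=p_T^n-K*p_T^m.\tag{3.4}$$
We allow $T=0$, in which case $E=0$. Throughout this subsection, $b=\beta(T)$.

**Lemma 3.3.** *If $b$ is finite, then $E$ is $C^\infty$ on some $[0,\varepsilon]$ and $E=f(b)t^{nk}+O(t^{nk+1})$. If $b=1$, then either $p_T=p$ and $E=0$ near zero, or $E\sim\alpha t^J$, where $J>nk$ and $\alpha\ne0$ has the sign of $p_T-p$ near zero.*

*Proof.* We have $K*t^j=\Gamma_jt^{j+d}(1+O(t))$, where $\Gamma_j=c_0\,j!/(j+d)!$. Here $\Gamma_{mk}=1$, and $\Gamma_j\le1$ for $j\ge mk$. This gives the first claim. If $p_T-p\sim at^j$ with $j>k$ and $a\neq0$, then
$$E=(p_T^n-p^n)-K*(p_T^m-p^m)\sim a\big(n-m\Gamma_{j+(m-1)k}\big)t^{j+(n-1)k},$$
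and the bracket is positive. ∎

**Proposition 3.1.** *Let $q_T$ be a bounded measurable solution of (3.4). Then $q_T=p_T$ near zero in each of the following cases.*

1. *$m$ is odd, $k\ge1$ and $|b|>x_1$.*
2. *$m$ is even, and $b>1$ or $b\le-1$.*
3. *$b=1$, $K_1>0$ and $q_T^m\ge0$ near zero, and either $p_T\succ p$, or $T=0$ and $q$ satisfies Assumption 1.*

*Proof.* In case (3), Lemma 3.3 gives $E\geq0$ and
$$E+K_1*q_T^m>0\quad\text{near zero}.\tag{3.5}$$

Suppose first that $k=0$. Then $f(q_T)=E+\kappa*q_T^m$, and the right-hand side tends to $f(b)$ as $t\downarrow0$. In case (2), $b$ is the only real root of $f(x)=f(b)$, so $q_T\to b$. In case (3), inequality (3.5) forces $q_T>1$, and again $q_T\to b$. Since $f'(b)\ne0$, near zero we have
$$|q_T-p_T|\le C|f(q_T)-f(p_T)|=C|\kappa*(q_T^m-p_T^m)|\le C\,I|q_T-p_T|.$$
Gronwall's inequality gives $q_T=p_T$.

Now let $k\ge1$. The functions $u=q_T^n$ and $u_0=p_T^n$ both solve
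$$u=E+K*\phi(u),\tag{3.6}$$
so we may take $u$ to be continuous. The difference $w=|u-u_0|$ satisfies $w\le2K*w^\theta$. Hence $\sup_{[0,t]}w\le Ct^d(\sup_{[0,t]}w)^\theta$. Since $d/(1-\theta)=nk$, this gives
$$w\le Cp^n\quad\text{near zero}.\tag{3.7}$$

It is enough to show that $v:=u/p^n\to b^n$ as $t\downarrow0$. Indeed, $|b|\ge1$ in all three cases. The mean value theorem then gives $|\phi(u)-\phi(u_0)|\le\gamma p^{m-n}w$ on some $(0,\varepsilon]$, with $\gamma<1$. As $K*p^m=p^n$, the finite number $W=\sup_{(0,\varepsilon]}w/p^n$ satisfies $W\le\gamma W$, so it is zero.

If $b=\pm\infty$, then $v\to b^n$ follows from (3.7). Let $b$ be finite. Then $v$ is bounded near zero. Let $\underline v,\overline v$ be its lower and upper limits at zero. The quotient $K*(\phi(v)p^m)/p^n$ is a weighted average of $\phi(v)$ over $(0,t)$. By Lemma 3.3, therefore,
$$[\underline v,\overline v]\subset f(b)+\phi\big([\underline v,\overline v]\big).\tag{3.8}$$
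If $\phi$ is increasing on $[\underline v,\overline v]$, this implies
$$f(\underline v^{1/n})\ge f(b)\ge f(\overline v^{1/n}).\tag{3.9}$$

*Case (1).* Since $\phi$ is odd, we may assume $b>x_1$. Then $f(x)-f(b)$ has the sign of $x-b$ for every real $x$, and $\phi$ is increasing. So (3.9) gives $\underline v=\overline v=b^n$.

*Case (2), $b>1$.* Here $\phi\ge0$, so (3.8) gives $\underline v>0$. The argument of case (1) applies.

*Case (2), $b\le-1$.* Put $g=-f(b)\ge2$, $a=-\overline v$ and $A=-\underline v$. By (3.8),
$$a\le A\le g,\qquad a\ge g-\max(|a|,|A|)^\theta.$$
If $a<-g$, the last inequality gives $a>-|a|^\theta>a$, which is impossible. Thus $a\ge g-g^\theta>0$. Using (3.8) again, we obtain
$$a+A^\theta\ge g\ge A+a^\theta.$$
It follows that $A\ge1$ and $A^\theta-A\ge a^\theta-a$. The function $x^\theta-x$ is positive on $(0,1)$, vanishes at $1$ and decreases strictly afterwards. Hence $a=A$, and $a+a^\theta=g$ gives $a=|b|^n$.

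*Case (3).* By (3.5), $u>0$ on some $(0,\varepsilon]$. For $0<\eta<\varepsilon$, we claim that $u(t+\eta)>p^n(t)$ on $[0,\varepsilon-\eta]$. This is true at $t=0$. At a first point of equality $t$, we would have
$$u(t+\eta)\ge\int_0^tK(t-s)\phi(u(s+\eta))\,ds>(K*p^m)(t)=p^n(t),$$
a contradiction. Letting $\eta\downarrow0$ gives $\underline v\ge1$, and (3.9) gives $\overline v\le1$. ∎

**Proposition 3.2.** *Let $T>0$ and let $b$ be finite. Equation (3.4) has a continuous solution $q_T\ne p_T$ on some $[0,\varepsilon]$ in each of the following cases.*

1. *There is $c\notin\{0,b\}$ with $f(c)=f(b)$, and $f'(c)\ne0$ if $k=0$.*
2. *$m$ is even, $b=1$ and $p_T\preceq p$.*

*Proof.* In case (2), if $E=0$ near zero, we take $q_T=0$. So in that case we may assume, by Lemma 3.3, that $E\sim-\alpha_0t^J$ with $\alpha_0>0$ and $J>nk$.

Suppose that $k=0$. In case (1), let $\psi$ be the local inverse of $f$ at $c$, and solve $q_T=\psi(E+\kappa*q_T^m)$ by Picard iteration. In case (2), solve
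$$X+|X|^{n/m}=-E-\kappa*X,\qquad X(0)=0,$$
in the same way. Gronwall's inequality gives $X=O(t^J)$, and then the equation gives $X\sim\alpha_0t^J$. Thus $X\ge0$ near zero, and $q_T=-X^{1/m}$ solves (3.4).

Suppose that $k\ge1$. By (3.2) and (3.6), it suffices to find $u\in C^d[0,\varepsilon]$, different from $p_T^n$, with zero Cauchy data and
$$Lu-\phi(u)=e,\qquad e:=LE=f(b)t^{mk}+O(t^{mk+1}).\tag{3.10}$$

*Case (1).* Put
$$a=c^n,\qquad P(z)=\prod_{j=mk+1}^{nk}\Big(1+\frac zj\Big).$$
Choose $\eta\in(0,1)$ so that $Q(z)=P(\eta-z)-\phi'(a)$ has no root on the imaginary axis. We look for
$$u=t^{nk}\big(a+t^\eta y(s)\big),\qquad s=-\ln t\ge s_0,\qquad y\in C_b^d.$$
Then $c_0^{-1}u^{(d)}=t^{mk}\big(a+t^\eta P(\eta-D)y\big)$. Since $a-\phi(a)=f(b)$, equation (3.10) becomes $Q(D)y=N(y)$, where
$$N(y)=\frac{\phi(a+t^\eta y)-\phi(a)-\phi'(a)t^\eta y}{t^\eta}+\frac{e-f(b)t^{mk}-c_0^{-1}\ell*u^{(d)}}{t^{mk+\eta}}.$$
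On the unit ball, both $\|N(0)\|$ and the Lipschitz constant of $N$ are $O(\varepsilon^\eta+\varepsilon^{1-\eta})$, where $\varepsilon=e^{-s_0}$. Lemma 3.2 gives a solution for large $s_0$. It has $u^{(i)}=O(t^{nk-i})$ for $i\le d$, so its Cauchy data vanish. Also $u\sim c^nt^{nk}$, so $u\neq p_T^n$.

*Case (2).* Now $e=-\alpha t^j(1+O(t))$, with $\alpha>0$ and $j=J-d>mk$. Put
$$\mu=j/\theta,\qquad\sigma=(\mu-j-d)/d>0,\qquad a=\pm\alpha^{1/\theta}.$$
As $\phi$ is even, $\phi(a)=\alpha$ and $\phi'(a)$ has the sign of $a$. We can therefore choose this sign so that $Q(z)=c_0^{-1}(-z)^d-\phi'(a)$ has no root on the imaginary axis. We look for
$$u=t^\mu\big(a+y(s)\big),\qquad s=t^{-\sigma}/\sigma\ge s_0,\qquad y\in C_b^d.$$
For any function $Y(s)$,
$$\frac d{dt}\big(t^\nu Y\big)=t^{\nu-\sigma-1}(-D+\nu t^\sigma)Y.$$
Since $\mu-d(\sigma+1)=j$, it follows that
$$t^{-j}Lu=c_0^{-1}(-D)^dy+\mathcal E(y),$$
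where $\mathcal E$ is affine in $y$, and both its constant and its linear part have norm $O(t^\sigma+t)$. So (3.10) becomes
$$Q(D)y=\big[\phi(a+y)-\phi(a)-\phi'(a)y\big]+(t^{-j}e+\alpha)-\mathcal E(y).$$
Lemma 3.2 applies if we first take $R$ small and then $s_0$ large. The solution has $u^{(i)}=O(t^{\mu-i(\sigma+1)})\to0$ for $i\le d$. It differs from $p_T^n$ because $\mu>nk$. ∎

### 3.3 Companions that separate at the origin

In this subsection $n,m$ are odd and $k\ge1$. Hence $d$ is even and $\phi(x)=|x|^\theta\operatorname{sgn}x$.

**Lemma 3.4.** *Let $d\in\{2,4\}$, and let $u=K*\phi(u)$ on $[0,\varepsilon]$. If $u$ does not vanish identically near zero, then $u>0$ or $u<0$ near zero.*

*Proof.* By (3.2), $u$ has zero Cauchy data and $u^{(d)}+\ell*u^{(d)}=c_0\phi(u)$. The function $Z(t)=\int_0^t(u^{(d/2)})^2$ is positive for $t>0$.

If $d=2$, then $\ell*u''=\ell(0)u'+\ell'*u'$. Multiply the equation by $u$ and integrate. Since $\sup_{[0,t]}|u|\le\int_0^t|u'|\le(tZ)^{1/2}$, we obtain
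$$uu'=Z+c_0\int_0^t|u|^{1+\theta}+O(tZ).$$
Thus $uu'>0$ near zero.

If $d=4$, then $\ell*u^{(4)}=\ell(0)u'''+\ell'(0)u''+\ell''*u''$. Multiply the equation by $(t-s)u'(s)$ and integrate over $[0,t]$. Integration by parts gives
$$\int_0^t(t-s)u'u^{(4)}ds=u'u''-\tfrac32Z,\qquad\int_0^t(t-s)u'u'''ds=\tfrac12u'^2-\int_0^tZ.$$
Since $\sup_{[0,t]}|u'|\le\int_0^t|u''|\le(tZ)^{1/2}$, all terms involving $\ell$ are $O(tZ)$. Therefore
$$u'u''=\tfrac32Z+\frac{c_0}{1+\theta}\int_0^t|u|^{1+\theta}+O(tZ)>0$$
near zero. So $u'$ has a constant sign there, and so does $u$. ∎

**Proposition 3.3.** *Let $p$ be smooth and $d\ge6$. For every $t_0>0$, there is a continuous companion $q$ with $q(t_0)=0$.*

*Proof. Step 1: a perturbed equation.* For $0<\epsilon\le1$ and $\alpha\in[0,\pi]$, consider
$$u=\epsilon(K\cos\alpha+K'\sin\alpha)+K*\phi(u).\tag{3.11}$$
First replace $\phi$ by the odd Lipschitz function that is linear on $[-\nu,\nu]$ and equals $\phi$ elsewhere. The solution is then unique and continuous in $\alpha$. The solutions for $\alpha=0$ and $\alpha=\pi$ are negatives of each other, so $u(t_0)=0$ for some $\alpha$.

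Since $|\phi(x)|\le1+|x|$, Gronwall's inequality gives
$$|u(t)|+|u'(t)|\le Ce^{ct}.\tag{3.12}$$
Here and below, constants do not depend on $\nu,\epsilon,\alpha$. Let $\nu\downarrow0$ and use the Arzelà–Ascoli theorem. For some $\alpha$, we obtain a solution of (3.11) satisfying (3.12) and $u(0)=u(t_0)=0$. It does not vanish identically near zero, because the forcing term does not.

*Step 2: a weighted inequality.* We show that, for all $\lambda$ larger than some $\lambda_0$,
$$A(\lambda):=\int_0^\infty e^{-2\lambda t}|u|^{1+\theta}dt\le C_1\lambda^d\int_0^\infty e^{-2\lambda t}u^2\,dt.\tag{3.13}$$
Let $z=\lambda+i\xi$. For large $\lambda$, equation (3.11) gives
$$\Pi(z)\widehat u(z)=\epsilon(\cos\alpha+z\sin\alpha)+\widehat{\phi(u)}(z),\tag{3.14}$$
where
$$\Pi(z)=c_0^{-1}z^d\big(1+\widehat\ell(z)\big)=c_0^{-1}z^d+O(|z|^{d-1}).$$
Thus $\widehat u(z)=O(|z|^{1-d})$ in a right half-plane. Because $d\ge6$, closing the contour to the right gives $\int z^j\widehat u(z)\,d\xi=0$ for $j=0,1,2$.

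Multiply (3.14) by $\overline{\widehat u}$ or by $\overline{z\widehat u}$, and integrate in $\xi$. All integrals converge, since $|z|^{d+1}|\widehat u|^2=O(|z|^{3-d})$. As $z=2\lambda-\bar z$, the terms containing $\epsilon$ integrate to zero. By Plancherel's theorem,
$$A(\lambda)=\frac1{2\pi}\int\operatorname{Re}\Pi(z)\,|\widehat u|^2d\xi,$$
$$\frac{2\lambda}{1+\theta}A(\lambda)=\int_0^\infty e^{-2\lambda t}\phi(u)u'\,dt=\frac1{2\pi}\int\operatorname{Re}\big(\bar z\,\Pi(z)\big)|\widehat u|^2d\xi.$$

If $d\equiv2\pmod4$, then
$$c_0\operatorname{Re}\Pi=-\xi^d+O(\lambda^2|z|^{d-2}+|z|^{d-1}).$$
If $d\equiv0\pmod4$, then
$$c_0\operatorname{Re}(\bar z\,\Pi)=-(d-1)\lambda|z|^2\xi^{d-2}+O(\lambda^3|z|^{d-2}+|z|^d).$$
In each case the expression is negative when $\lambda$ and $|\xi|/\lambda$ exceed fixed constants. For the remaining $\xi$, it is at most $C\lambda^d$ in the first case and $C\lambda^{d+1}$ in the second. Using the corresponding identity for $A(\lambda)$ proves (3.13).

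*Step 3: a lower bound.* Put $M(t)=\max_{[0,t]}|u|$. Suppose that $0<t\le1$ and $M(t)\le M_0$, where $M_0$ is a small constant. Define $\lambda$ by $C_1\lambda^dM(t)^{1-\theta}=\frac12$. Then $\lambda$ is large, and (3.12) and (3.13) give
$$\frac12\int_0^te^{-2\lambda s}|u|^{1+\theta}ds\le C_1\lambda^d\int_t^\infty e^{-2\lambda s}u^2ds\le C\lambda^de^{-2\lambda t}.$$
Since $u(0)=0$ and $u$ is uniformly Lipschitz on $[0,1]$, we have $M(s)^{2+\theta}\le C\int_0^s|u|^{1+\theta}$ for $s\le1$. If $\lambda^{-1/2}<t$, it follows that
$$M(t-\lambda^{-1/2})^{2+\theta}\le C\lambda^de^{-2\sqrt\lambda}.$$
Now $\lambda^{-1/2}=C_2M(t)^\sigma$, where $\sigma=(1-\theta)/(2d)$. For small enough $M_0$, we conclude that
$$M\big(t-C_2M(t)^\sigma\big)\le\tfrac12M(t).$$
If $C_2M(t)^\sigma/(1-2^{-\sigma})<t$, we could iterate this indefinitely and find $t_*>0$ with $M(t_*)=0$. This contradicts Step 1. Hence, for a constant $c_1>0$,
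$$M(t)\ge\min(M_0,c_1t^{1/\sigma}),\qquad0<t\le1.$$

Finally, let $\epsilon\downarrow0$ along a subsequence. The limit solves $u=K*\phi(u)$, vanishes at $t_0$ and obeys the same lower bound. Thus $q=u^{1/n}$ satisfies Assumption 1 and is a companion. ∎

### 3.4 Even exponents

In this subsection $n$ is even, so $m$ is odd, and $p$ is tame. The set
$$\mathcal C=\{(x,y):y\ge|x|^{n/m}\}$$
is closed and convex, with boundary $\{(a^m,a^n):a\in\mathbb R\}$. So $q=X^{1/m}$ solves (3.3) exactly when $(X,K*X)$ takes values in $\partial\mathcal C$.

We say that a pair $(X,Y)$ has *margin* $\gamma>0$ at $t>0$ if
$$\big(X(t)+x\rho(t)^m,\ Y(t)+y\rho(t)^n\big)\in\mathcal C\qquad\text{whenever }|x|,|y|\le\gamma.$$
Let $a>0$, and let $X$ be càdlàg with finitely many jumps on bounded intervals. We call $X$ *$a$-strict* if $(X,K*X)$ lies in $\partial\mathcal C$ on $[0,a)$ and has a fixed margin on $[a,\infty)$.

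The next lemma prevents a local modification from destroying the margin at later times.

**Lemma 3.5.** *Let $b>0$, and let $V$ be bounded and measurable, with $V=0$ outside $[0,b)$ and $|IV|\le\eta$. There is a function $\widetilde V$, equal to $V$ on $[0,b)$ and continuous on $[b,\infty)$, such that*
$$|\widetilde V|\le C_b\,\eta\,\rho^m,\qquad|K*\widetilde V|\le C_b\,\eta\,\rho^n\qquad\text{on }[b,\infty).$$
*The constant $C_b$ does not depend on $V$ or $\eta$.*

*Proof.* Extend all functions by zero to the negative axis. Write $(\delta+g_m)^{-1}=\delta+r$, and put $W=(IV+r*IV)/(mk)!$. By (3.1), the distribution $W^{(mk+2)}$ satisfies $W^{(mk+2)}*p^m=V$. On $(b,\infty)$ it coincides with the function
$$g(t)=\frac{\mathbf 1_{[b,\infty)}(t)}{(mk)!}\int_0^br^{(mk+1)}(t-s)V(s)\,ds.$$
On $[0,b+2]$ we have $|W|\le C\eta$, and integration by parts gives $|g|\le C\eta$. The distribution $\Lambda=W^{(mk+2)}-g$ is supported in $[0,b]$. Define
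$$\widetilde V=\Lambda*p^m=V-g*p^m,\qquad\text{so that}\qquad K*\widetilde V=\Lambda*p^n=K*V-g*p^n.$$

On $[b,b+2]$ we have $K*V=K_1(0)IV+K_1'*IV=O(\eta)$, and $\rho$ is bounded below. The required estimates follow on this interval.

For $t>b+2$, insert a cutoff that equals one near $[0,b]$ and vanishes beyond $b+1$. For $j\in\{m,n\}$ this gives
$$|(\Lambda*p^j)(t)|\le C\eta\max_{i\le mk+2}\ \max_{0\le s\le b+1}\big|(p^j)^{(i)}(t-s)\big|.$$
The last expression is at most $C\eta\rho(t)^j$, by tameness and the inequality $\rho(t-s)\le(1+s)^2\rho(t)$. ∎

**Lemma 3.6.** *Let $X$ be $a$-strict and $b>a$. There is a $b$-strict function $X^\sharp$, equal to $X$ on $[0,a)$, such that $I(X^\sharp-X)$ is as small as we please on any given bounded interval.*

*Proof.* The function $h(x)=|x|^{n/m}-\iota x$ is $C^1$, strictly convex and coercive. For $z>\min h$, the equation $h(x)=z$ has two roots $\chi_-(z)<\chi_+(z)$, both $C^1$ in $z$. Put $Z=K_1*X$. The margin implies that, uniformly on $[a,b]$,
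$$Z>\min h,\qquad\chi_-(Z)<X<\chi_+(Z).\tag{3.15}$$

We define $X^\sharp$ on $[a,b)$ as follows. Write $Z^\sharp=K_1*X^\sharp$ and $S=I(X^\sharp-X)$. Solve $X^\sharp=\chi_+(Z^\sharp)$ until $S$ reaches $\eta$, then solve $X^\sharp=\chi_-(Z^\sharp)$ until $S$ reaches $-\eta$, and so on. As long as $|S|\le\eta$,
$$|Z^\sharp-Z|=|K_1(0)S+K_1'*S|\le C\eta.$$
For small $\eta$, therefore, (3.15) holds with $Z^\sharp$ in place of $Z$. Thus $S$ increases in the first kind of phase and decreases in the second, and $|S|\le\eta$ persists. Since $S'$ is bounded, we reach $b$ after finitely many switches. By construction, $(X^\sharp,K*X^\sharp)\in\partial\mathcal C$ on $[0,b)$.

Apply Lemma 3.5 to $V=(X^\sharp-X)\mathbf 1_{[a,b)}$, and set $X^\sharp=X+\widetilde V$ everywhere. The margin on $[b,\infty)$ decreases by at most $C_b\eta$. On bounded intervals, $I\widetilde V=O(\eta)$. It remains to take $\eta$ small. ∎

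### 3.5 Completion of the proofs

*Proof of Theorem 2.1.* (1) We first check that $K_1>0$ near zero. This is automatic if $k\ge1$. If $k=0$, the hypothesis gives $p_T\succ p$ for all small $T>0$. Hence $p-1\sim at^j$ with $a>0$ and $j\geq1$, and
$$\kappa=(\delta+g_m)^{-1}*(g_n-g_m)\sim(n-m)ajt^{j-1}>0.$$
Let $q$ be a companion, and let $T$ be the supremum of all $t\ge0$ such that $q=p$ almost everywhere on $[0,t]$. If $T$ were finite, Proposition 3.1(2) or (3) would give $q_T=p_T$ near zero, a contradiction.

(2) Put $b=\beta(T)\in[-x_1,1]$. If $k=0$ and $b<1$, continuity lets us change $T$ so that $0<b<1$. There are three possibilities.

- If $0<b<1$, then $f(x)=f(b)$ has a simple negative root.
- If $-x_1\le b\le0$, so that $k\ge1$, it has a root $c\ge x_0$.
- If $b=1$, we are in case (2) of Proposition 3.2.

In each case, Proposition 3.2 gives a local solution different from $p_T$. Concatenate it with $p$ at $T$, and continue it by Lemma 3.1.

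(3) Sufficiency follows from (1). Conversely, suppose $p_T\preceq p$ for some $T>0$. If $p\ge0$, then $\beta(T)\ge0$ and (2) applies. If $k=0$, then either $p(T)\ge0$, or $p$ takes the value $\frac12$ at an earlier point. Again (2) applies. ∎

*Proof of Theorem 2.2.* Assume (2.1), and let $q$ be a companion. By Lemma 3.4, after replacing $q$ by $-q$ if necessary, $q>0$ near zero. Proposition 3.1(3) gives $q=p$ near zero. Proposition 3.1(1) then shows that there is no first point of separation, so $q=p$.

Now suppose that $p$ is smooth and (2.1) fails. If $d\ge6$, apply Proposition 3.3 with a point $t_0$ where $p(t_0)\ne0$.

If $k=0$, take a small $T>0$. Then $f(x)=f(p(T))$ has a simple root near $-1$. If $k\ge1$ and $b=\beta(T)$ satisfies $|b|\le x_1$, then $f(x)=f(b)$ has a root $c\ge x_0$ when $b\le0$, and a root $c\le-x_0$ when $b>0$. In both situations, Proposition 3.2(1) and Lemma 3.1 give a companion that equals $p$ on $[0,T)$ but not everywhere. It therefore differs from both $p$ and $-p$. ∎

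*Proof of Theorem 2.3.* Suppose that (1) holds. The linear equation in (2) passes to the limit after one integration. The averages of $(X,Y)$ over intervals lie in the closed convex set $\mathcal C$, so $(X,Y)\in\mathcal C$ almost everywhere. This proves (2).

Suppose that (2) holds, so that $Y=K*X$.

*Step 1: creating a margin.* Put $y=\omega*p^n$. As $\omega$ is a probability density, Jensen's inequality gives $y\ge\rho^n$ and $|\omega*p^m|\le y^\theta$. Choose $\gamma\in(0,\frac12)$ with $\frac12+\gamma\le(\frac12-\gamma)^\theta$. Then $\frac12\,\omega*(p^m,p^n)$ has margin $\gamma$ on $(0,\infty)$. By convexity,
$$(X_*,Y_*)=\tfrac14(\delta+\omega)*(p^m,p^n)$$
has margin $\gamma/2$ there.

For $0<\tau<1$, let $\varphi_\tau$ be a smooth probability density supported in $[\tau,2\tau]$, and put
$$(X_0,Y_0)=(1-\tau)\,\varphi_\tau*(X,Y)+\tau(X_*,Y_*).$$
This pair is continuous, satisfies $Y_0=K*X_0$, and has a fixed margin on $(0,\infty)$. Also $IX_0\to IX$ locally uniformly as $\tau\downarrow0$. It is therefore enough to approximate $X_0$ for fixed $\tau$.

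*Step 2: starting from $p$.* Fix $b<\tau$ so small that the following hold on $[0,b]$:

- $0\le X_0\le p^m$;
- $K\ge0$, if $k\ge1$;
- $(X_0,Y_0)$ stays in a compact subset of the interior of $\mathcal C$, if $k=0$.

The last requirement can be met because $(X_0,Y_0)(0)=(\tau/4,\tau/4)$ when $k=0$.

For small $a\in(0,b)$, apply Lemma 3.5 to $V=(p^m-X_0)\mathbf 1_{[0,a)}$, with $\eta=O(a)$. Put $X_1=X_0+\widetilde V$. On $[0,a)$, we have $(X_1,K*X_1)=(p^m,p^n)$. On $[a,b)$, we have $X_1=X_0$, while $K*X_1\ge Y_0$ if $k\ge1$ and $K*X_1=Y_0+O(a)$ if $k=0$. On $[b,\infty)$, the margin decreases by $O(a)$. Hence $X_1$ is $a$-strict for small $a$, and $I(X_1-X_0)=O(a)$ on bounded intervals.

*Step 3: iteration.* Fix $t_1,\epsilon>0$. By Lemma 3.6, for $i\ge1$ there are $(a+i)$-strict functions $X_{i+1}$ such that
$$X_{i+1}=X_i\ \text{ on }[0,a+i-1),\qquad|I(X_{i+1}-X_i)|\le2^{-i}\epsilon\ \text{ on }[0,t_1].$$
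On each bounded interval the sequence is eventually constant. Its limit $X_\infty$ gives a càdlàg solution $q=X_\infty^{1/m}$ of (3.3), with finitely many jumps on bounded intervals. This solution equals $p$ on $[0,a)$ and has exponential order by Lemma 3.1. So it is a companion.

By taking $\tau,a,\epsilon$ small, we make $I(q^m)$ as close to $IX$ as we wish on $[0,t_1]$. Then $I(q^n)=K*I(q^m)$ is close to $IY$ there. This proves (1).

Finally, $s\,(p^m,p^n)$ satisfies (2) for every $s\in[0,1]$. Hence there are infinitely many càdlàg companions. ∎

## 4 Appendix: two special cases

The first example shows that a jump can restore identification for even $n$.

**Example 4.1.** Let $(n,m)=(2,1)$. By Theorem 2.3, the function $t$ is not identified. We show that $p(t)=t+\mathbf 1_{[1,\infty)}(t)$ is.

Extend a companion $q$ by zero to the negative axis. Differentiating (1.1) once gives
$$I(q^2)(t)+q(t-1)^2=2I^2q(t)+2Iq(t-1)+3q(t-1).$$
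Thus $q^2-3q$ has a continuous version on $[0,\infty)$. On $[0,1)$ the equation reads $q^2=2Iq$, so $q^2$ is continuous there, and hence so is $q$. The $C^1$ function $y=Iq$ satisfies $y'^2=2y$ and $y(0)=0$. It is strictly increasing on each component of $\{y>0\}$. Assumption 1 therefore forces $y=t^2/2$, and $q=p$ on $[0,1)$.

Suppose now that $q=p$ on $[0,T)$, where $T\ge1$. By subtracting the equations for $q$ and $p$, we see that $w=q_T-p_T$ satisfies
$$q_T^2-p_T^2=(2p_T+w)w=2Iw\qquad\text{on }[0,1).$$
The function $(q^2-p^2)-3(q-p)$ is continuous and vanishes on $[0,T]$. It follows that $w$ is continuous on $[0,1)$ with $w(0)=0$. Since $p_T\ge2$, Gronwall's inequality gives $w=0$ near zero. Hence $q=p$.

The second example concerns the case described in Remark 2.2.

**Example 4.2.** Let $n$ be odd and $m$ even, and fix $b\in(-x_0,-x_1)$. Then $b$ is the only real root of $f(x)=f(b)$. Nevertheless, for all sufficiently large $k$, no smooth $p$ with $\beta(T)=b$ for some $T>0$ is identified.

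To see this, take $c=b$ in the proof of Proposition 3.2(1). Then
$$\phi'(a)=-\theta|b|^{m-n}<-1.$$
As $k\to\infty$, the polynomial $P(z)$ converges locally uniformly to $(n/m)^z$. The equation $(n/m)^z=\phi'(a)$ has a root with positive real part. By Hurwitz's theorem, so does $P(z)=\phi'(a)$ for large $k$. Choose $\eta$ smaller than this real part. Then $Q$ has a root with negative real part, and Lemma 3.2 gives infinitely many local solutions of (3.4). By Lemma 3.1, each of them extends to a continuous companion of $p$.
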